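# Limits of Online Temperature Sampling under Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sima, Papagiannis, Grama and Szpankowski model LLM decoding as online entropy maximization under a cross-entropy budget. Their algorithm, EOS, has entropy loss and budget overshoot $O(R\log n)$ over $n$ tokens, where $R$ is the drift of the offline optimum. Their lower bound is $\Omega(R)$. The EOS guarantee survives the addition of any further budgets that the offline optimum respects, and we determine how far it can then be improved. With one added budget, every online algorithm has loss or overshoot $\Omega(R\sqrt{\log(n/R)})$. With $n/R$ added budgets the bound becomes $\Omega(R\log(n/R))$, and EOS is optimal. Both bounds hold on a binary alphabet, under all the assumptions of the EOS analysis, when the offline optimum is ordinary temperature sampling. More generally, with $m\ge2$ budgets of which $d$ may carry a price, the minimax rate is $\Theta(R\sqrt{K\min\{K,\log m\}})$. Here $K=d\log(n/R)$ when $d$ is polynomially below $(n/R)^{2/3}$, and $K=(n/R)^{2/3}\log^{1/3}d$ when $d$ is polynomially above it and at most $e^{n/R}$.

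## 1 Introduction

A decoder for a language model must trade diversity against plausibility one token at a time. Sima et al. (2026) express this as an optimization problem. The model reveals conditionals $p_1,\dots,p_n$. The decoder chooses sampling distributions $q_1,\dots,q_n$ to maximize $\sum_tH(q_t)$, subject to a total cross-entropy of at most $\gamma n$. In hindsight one fixed temperature is optimal. The difficulty of an instance is measured by the drift $R$, the largest distance between the optimum's cumulative spending and an even pace.

Their Entropic Online Sampling (EOS) re-solves for the temperature on each prefix. Its inverse temperature is within $O(R/t)$ of the optimal one, and summing over $t$ gives loss and overshoot $O(R\log n)$. They ask whether the logarithm is needed.

This argument controls more than entropy and cross-entropy: it keeps every bounded additive statistic within $O(R\log n)$ of its offline value. That is useful, because a decoder may also have to limit its cross-entropy against a second model, or its expected number of repeated tokens. We ask for the best possible guarantee when such budgets are present.

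**Our contributions.** Write $N=n/R$. The *error* of an algorithm is the larger of its entropy loss and its worst overshoot.

**1.** *A lower bound that grows with the horizon* (Theorem 1). Two budgets force error $\Omega(R\sqrt{\log N})$. This holds even if the algorithm is told that the second budget has price zero, so that deleting it would not change the offline optimum.

**2.** *The minimax rate* (Theorems 1 and 2). We give matching bounds for $m\ge2$ budgets of which the first $d$ may be priced. The main cases are as follows, for any fixed $\delta>0$.

| Budgets | Minimax error, up to constants |
|---|---|
| $d=1$, $\ 2\le m\le N$ | $R\sqrt{\log m\,\log N}$ |
| $d=1$, $\ m\ge N$ | $R\log N$ |
| $d=m\le N^{2/3-\delta}$ | $R\sqrt{m\log m\,\log N}$ |
| $N^{2/3+\delta}\le d=m\le e^N$ | $n^{1/3}(R\log m)^{2/3}$ |

**3.** *Optimality of EOS* (Corollary 1). Among guarantees that hold for any number of unpriced budgets, that of EOS is optimal up to a constant, including its logarithm.

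**4.** *Hard capacities* (Corollary 2). The lower bound transfers to online resource allocation with a void action. With two resources, regret against the offline optimum cannot be bounded in terms of its drift alone.

All our lower bounds on the error use a second budget. We do not decide the gap for $m=1$.

**Related work.** Papagiannis et al. (2026) extend prefix re-solving to two constraints. They prove $O(R/t)$ price tracking when the constraint Jacobian is well conditioned. Their lower bound concerns learning from verifier feedback. In adversarial resource allocation, Stradi et al. (2025) and Braverman et al. (2025) obtain sublinear regret against comparators that stay near a spending plan.

The closest work is Braverman et al. (2026). Against $F$ experts whose cumulative spending stays within $R$ of a plan, they prove regret $\Theta(R\sqrt{\log F})$, and their algorithms extend to several resources. Our Lemma 2 is a version of their upper bound and uses their idea of optimizing jointly over expert weights and prices. We claim no novelty for it.

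Their lower bound concerns the best paced member of an arbitrary expert class. It does not require the unrestricted optimum to be paced. Here that requirement is the defining promise, and the algorithm may exploit it. The only candidate policies come from price vectors, so $\log F$ could have been an artifact of discretizing the prices. Theorem 1 shows that it is a real cost for $d\le N^{2/3-\delta}$. For $d\ge N^{2/3+\delta}$, Theorem 2 beats discretization by a new analysis of dual mirror descent (Balseiro et al., 2020).

Our construction borrows two ideas. In Rote's (2003) pursuit game, an evader whose position is known only approximately escapes through small hidden sideways moves. In Spencer's (1977, 1994) balancing games, the adversary offers directions that cannot reduce the current imbalance, and exponential potentials track the largest coordinate. We realize such moves through the digits of one fixed optimal price vector, while keeping the drift bounded.

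Section 2 gives the protocol and Section 3 the results. The two theorems are proved in the appendices.

## 2 Setup of the Protocol

**Conventions.** Logarithms are natural and vector inequalities are coordinatewise. We fix constants $L\ge3$, $\Lambda\ge2$ and $\delta\in(0,2/3)$. Implied constants depend only on these, unless stated otherwise.

**Costs.** Let $\mathcal W$ be a finite alphabet. Round $t$ has a conditional $p_t$ and cost vectors $c_t(w)\in[-L,L]^m$, with
$$c_{t,1}(w)=\log\frac1{p_t(w)}-\gamma .$$
The other coordinates are arbitrary, with the per-round allowance already subtracted. Write $c_t(q)=\sum_wq(w)c_t(w)$. As in Sima et al., the instance does not depend on the sampled tokens.

**The offline problem.** The comparator solves
$$\max\ \sum_{t=1}^nH(q_t)\qquad\text{s.t.}\qquad\sum_{t=1}^nc_t(q_t)\le0 .$$
For $\lambda\in\mathbb R_+^m$, let $q_t^\lambda(w)\propto e^{-\langle\lambda,c_t(w)\rangle}$. We call $\lambda^*$ a *price vector* if $\sum_tc_t(q_t^{\lambda^*})\le0$, with equality in each coordinate where $\lambda_j^*>0$. Then $Q_t=q_t^{\lambda^*}$ is the unique offline optimum (Appendix A). If only $\lambda_1^*$ is nonzero, $Q_t\propto p_t^{\lambda_1^*}$ is temperature sampling.

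**The online protocol.** The algorithm sees $(p_t,c_t)$ and then chooses any distribution $q_t$. Put $Y_t=\sum_{i\le t}c_i(q_i)$ and
$$\mathrm{Loss}=\sum_{t=1}^n\big(H(Q_t)-H(q_t)\big),\qquad \mathrm{Err}=\max\{\mathrm{Loss},Y_{n,1},\dots,Y_{n,m}\}.$$
A randomized algorithm, including one that reads its own tokens, is judged by its expected error.

**Definition 1 (Drift).** Let $A_t=\sum_{i\le t}c_i(Q_i)$. The instance has drift at most $R$ if $A_{t,j}-A_{s,j}\le R$ for all $j$ and all $0\le s\le t\le n$.

This is the burstiness condition of Cruz (1991), and it allows a slack budget to go unused. For a binding budget it implies $\max_t|A_{t,j}|\le R$, and it follows from $\max_t|A_{t,j}|\le R/2$. It therefore agrees with the drift of Sima et al. up to a factor of two.

**Definition 2 (Instance class).** For $1\le d\le m$, let
$$\Theta_d=\{\lambda\in\mathbb R^m_+:\ \|\lambda\|_1\le\Lambda,\ \lambda_j=0\text{ for }j>d\}.$$
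The class $\mathcal I(n,R,m,d)$ consists of the instances with a price vector in $\Theta_d$ and drift at most $R$. The algorithm may know all these parameters.

**The EOS assumptions.** The analysis of EOS assumes that, for constants $\rho,c_0>0$ and every $t$,

- (S1) $p_t(w)\ge\rho$ for all $w$;
- (S2) $\sum_{i\le t}\min_w\log\frac1{p_i(w)}<\gamma t\le\sum_{i\le t}\frac1{|\mathcal W|}\sum_w\log\frac1{p_i(w)}$;
- (S3) $\sum_{i\le t}\operatorname{Var}_{Q_i}[\log(1/p_i)]\ge c_0t$.

## 3 Main Results

Throughout this section, $R\ge4$, $m\ge2$, $1\le d\le m$, and $N=n/R$ exceeds a sufficiently large constant. We assume that $d$ lies in one of the following two ranges, and set
$$
K=\begin{cases}d\log N,& d\le N^{2/3-\delta},\\[2pt] N^{2/3}(\log d)^{1/3},& N^{2/3+\delta}\le d\le e^N.\end{cases}\tag{1}
$$

### 3.1 The Lower Bound

**Theorem 1 (Lower bound).** For every online algorithm there is an instance in $\mathcal I(n,R,m,d)$, with $|\mathcal W|=2$ and $\gamma=1/2$, on which
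$$\mathbb E\,\mathrm{Err}=\Omega\Big(R\sqrt{K\min\{K,\log m\}}\Big).$$
For $d=1$, the instance also satisfies (S1)–(S3) with $\rho=1/9$ and $c_0=1/30$.

The proof is in Appendix B. The environment hides $\Omega(K)$ digits in the price vector and reveals one per phase. During a phase the algorithm can move its cost vector only along one line. The hidden digit moves the optimum along the same line by $\pm\Theta(R)$.

The environment chooses the line tangent to a level set of a convex function of the accumulated error. The algorithm therefore cannot use the phase to repair earlier mistakes, and the new digit increases the function. The second budget supplies the extra dimension needed to turn the line.

**Remark 1 (Scope).** The added costs in the construction vary with time. They can be read as cross-entropies against other models: set $p_t^{(j)}(w)=e^{-c_{t,j}(w)-4}$, and put the remaining mass on tokens removed by pre-filtering. We verify the scalar curvature condition (S3). We make no claim under the stronger condition that the full $m\times m$ cost covariance is uniformly well conditioned.

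### 3.2 Matching Algorithms

**Theorem 2 (Upper bound).** There is a deterministic online algorithm such that, on every instance in $\mathcal I(n,R,m,d)$,
$$\mathrm{Err}=O\Big(R\sqrt{K\min\{K,\log m\}}\Big).$$
In the first range of (1), the algorithm need not know $R$.

The proof is in Appendix C. It uses no curvature assumption, and its constants do not depend on $|\mathcal W|$. In the first range the algorithm mixes the distributions $q_t^\lambda$ over a grid of prices, whose size is exponential in $d$. In the second range it plays a single $q_t^{\lambda_t}$, with $\lambda_t$ an explicit function of $Y_{t-1}$.

### 3.3 Optimality of EOS

**Corollary 1.** On instances in $\mathcal I(n,R,m,1)$ satisfying (S1)–(S3), EOS has error $O(R\log N)$. The constant may depend on $\rho$ and $c_0$, but not on $m$. For $m\ge N$, $\rho\le1/9$ and $c_0\le1/30$, every online algorithm has worst-case error $\Omega(R\log N)$ on these instances.

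*Proof.* EOS ignores the added costs and plays $q_t\propto p_t^{\lambda_t}$ with $\lambda_t\in[0,\Lambda]$. Sima et al. (2026, proof of Theorem 5, Step 1) show that, under (S1)–(S3),
$$|\lambda_t-\lambda_1^*|\le\frac{2R}{c_0t}\qquad\text{for }t\ge\big\lceil8R\log^3(1/\rho)/c_0^2\big\rceil .$$
Hence $\sum_t|\lambda_t-\lambda_1^*|=O(R\log N)$. Since $A_n\le0$, Fact 2 of Appendix A bounds the error by $\Lambda L^2$ times this sum. The converse is Theorem 1 with $d=1$. ∎

### 3.4 Hard Capacities

Take $L=3$ and $\Lambda=2$, and turn an instance into a resource allocation problem. In round $t$ the player chooses $q_t$ and a fraction $z_t\in[0,1]$ assigned to a void action. It earns $(1-z_t)(H(q_t)+18)$ and consumes $(1-z_t)(c_{t,j}(q_t)+3)\ge0$ units of resource $j$. Each resource has a hard capacity of $3n$.

**Corollary 2.** Playing $Q_t$ with $z_t=0$ is optimal offline. Every online algorithm that respects the capacities has worst-case expected regret $\Omega(R\sqrt{K\min\{K,\log m\}})$ over $\mathcal I(n,R,m,d)$.

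*Proof.* Given a feasible allocation, put $\nu=\sum_tz_t$ and consider the sampler $(1-z_t)q_t+z_t\,\mathrm{Unif}(\mathcal W)$. Feasibility gives $Y_{n,j}\le6\nu$ for this sampler, so $\mathrm{Loss}\ge-12\nu$ by (3) below. By concavity of entropy, the allocation's regret against $(Q_t)$ is at least
$$\mathrm{Loss}+18\nu\ \ge\ \max\{\mathrm{Loss},6\nu\}\ \ge\ \max\{\mathrm{Err},0\}.$$
This proves the first claim, and Theorem 1 gives the second. ∎

## 4 Concluding Remarks

With two or more budgets, the drift alone does not bound the price of causality. For a fixed number of budgets, the logarithm in the EOS guarantee can be reduced to its square root and no further. For $n/R$ unpriced budgets it cannot be reduced at all. When many budgets are priced, the error is polynomial in the horizon even at constant drift.

We have not determined the logarithmic factors at the transition $d=N^{2/3+o(1)}$. It would also be useful to know the exact dependence on the smallest eigenvalue of the cost covariance.

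## Appendix A: Basic Facts

**Fact 1 (Gibbs identity).** Let $\phi_t(\lambda)=\log\sum_we^{-\langle\lambda,c_t(w)\rangle}$. Expanding the relative entropy gives, for every $q$,
$$H(q)-\langle\lambda,c_t(q)\rangle=\phi_t(\lambda)-\mathrm{KL}(q\,\|\,q_t^\lambda).\tag{2}$$
Sum this at $\lambda^*$ and use $\langle\lambda^*,A_n\rangle=0$ to get
$$\mathrm{Loss}=\sum_t\mathrm{KL}(q_t\|Q_t)-\langle\lambda^*,Y_n\rangle\ \ge\ -\langle\lambda^*,Y_n\rangle.\tag{3}$$
In particular, $(Q_t)$ is the unique offline optimum.

**Fact 2 (Dependence on the price).** The derivatives of $c_{t,j}(q_t^\lambda)$ and $H(q_t^\lambda)$ in $\lambda_k$ are $-\operatorname{Cov}(c_{t,j},c_{t,k})$ and $-\operatorname{Cov}(\langle\lambda,c_t\rangle,c_{t,k})$, taken under $q_t^\lambda$. Both functions are therefore $\Lambda L^2$-Lipschitz on $\Theta_d$ in the $\ell_1$ norm.

**Fact 3 (Softmax).** The derivative of the softmax map in direction $z$ has $\ell_1$ norm $\mathbb E|z_j-\mathbb Ez_j|\le\|z\|_\infty$, where $j$ is drawn from the softmax. So softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. The convex, nondecreasing function $S_\eta(x)=\eta^{-1}\log\sum_je^{\eta x_j}$ thus has an $\eta$-Lipschitz gradient, and
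$$S_\eta(x+z)\le S_\eta(x)+\langle\nabla S_\eta(x),z\rangle+\tfrac\eta2\|z\|_\infty^2 .$$

**Fact 4 (Queues).** The *queue* of a vector sequence $(z_t)$ is given by $Z_0=0$ and $Z_t=(Z_{t-1}+z_t)_+$. Each coordinate of $Z_t$ is the largest sum over a possibly empty interval ending at $t$. Also $z_t\le Z_t-Z_{t-1}$.

## Appendix B: Proof of the Lower Bound, Theorem 1

For $0<\alpha\le1/2$, a *$(B,\alpha)$-frame of dimension $d'$* is a list $h_1,\dots,h_B\in[-1,1]^{d'}$, each with first coordinate $1$, that has the following property. For every $\beta\in[\frac32-\alpha,\frac32+\alpha]^B$ there is $\lambda\in\mathbb R_+^{d'}$ with
$$\lambda_1\ge1,\qquad\|\lambda\|_1\le2,\qquad\langle h_b,\lambda\rangle=\beta_b\quad\text{for all }b.\tag{4}$$
A frame lets one price vector encode $B$ independently chosen inverse temperatures.

**Proposition 1.** Suppose there is a $(B,\alpha)$-frame of dimension $d'\le d$. Let $J,g\ge1$ be integers with
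$$d'+g\le m,\qquad100^JB\le\alpha N,\qquad16\log(2g)\le BJ .$$
Then every online algorithm has expected error at least $R\sqrt{BJ\log(2g)}/12800$ on some binary instance in $\mathcal I(n,R,m,d)$ with $\gamma=1/2$. If $d'=1$, the instance satisfies (S1)–(S3) with $\rho=1/9$ and $c_0=1/30$.

*Proof.* The error is convex in $(q_t)$. Replacing $q_t$ by $\mathbb Eq_t$, which depends only on the first $t$ rounds, we may assume the algorithm is deterministic. We may then build the instance while simulating it. Let $\mathcal W=\{0,1\}$ and $\gamma=1/2$, and let $\mathbf e_1$ be the first unit vector.

**Step 1: two kinds of rounds.** In a *flat round*, $p$ is uniform and both tokens have the same cost vector. Its first coordinate is $\log2-\frac12\in(0.193,0.194)$, and we choose the others in $[-1,1]$. The algorithm cannot affect this cost.

A *probe* has parameters $(\bar\beta,a,v)$, where $\bar\beta\in[1,2]$, $a\in[-1,1]^m$, $a_1=1$ and $\|v\|_\infty\le0.1$. Let $\mu_s(\beta)=s/(1+e^{\beta s})$, and choose $s\in[\frac12,2]$ so that
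$$\log(1+e^{-s})+\mu_s(\bar\beta)=\tfrac12+v_1 .$$
This is possible because the left side exceeds $0.6$ at $s=\frac12$ and is below $0.4$ at $s=2$. Set
$$p(w)=\frac{e^{-sw}}{1+e^{-s}},\qquad c(w)=v+\big(sw-\mu_s(\bar\beta)\big)a .$$
Then $c_1(w)=\log(1/p(w))-\frac12$ and $\|c(w)\|_\infty\le2.1$. The costs of any two distributions differ by a multiple of $a$.

The distribution proportional to $p^\beta$ has cost $v+(\mu_s(\beta)-\mu_s(\bar\beta))a$. Its variance of $\log(1/p)$ is
$$-\mu_s'(\beta)=\frac{s^2}{4\cosh^2(\beta s/2)}\in\Big[\frac1{25},\frac12\Big]\qquad(1\le\beta\le2).\tag{5}$$
For the lower bound, $s^2/(4\cosh^2s)$ is log-concave and exceeds $1/25$ at $s=\frac12$ and at $s=2$. The upper bound follows from $\cosh u\ge\sqrt2\,u$.

Each probe will belong to a *block* $b\in[B]$, and the first $d'$ coordinates of its direction $a$ will be $h_b$.

**Step 2: the hidden digits.** Put $r=R/4\ge1$, $K_0=BJ$ and $n_i=100^i\lceil r/\alpha\rceil$. Number the pairs $(b,i)\in[B]\times[J]$ lexicographically as $k=1,\dots,K_0$. For $\xi\in\{-1,0,1\}^{K_0}$, define
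$$\beta_b(\xi)=\frac32+\sum_{i=1}^J\xi_{(b,i)}\frac r{n_i}\ \in\ \Big[\frac32-\alpha,\frac32+\alpha\Big].$$
Let $Q^\xi$ be the policy that is uniform in flat rounds and proportional to $p^{\beta_b(\xi)}$ in probes of block $b$. By (4), $Q^\xi_t=q_t^{\lambda(\xi)}$ for a single vector $\lambda(\xi)\in\Theta_d$.

Write $\xi^k$ for the first $k$ digits followed by zeros. An *extension* of $\xi^k$ is any sequence with the same first $k$ digits. Phase $k=(b,i)$ proceeds as follows.

1. Choose a direction $a$ beginning with $h_b$, as specified in Step 4.
2. Present $n_i$ identical probes with parameters $\big(\beta_b(\xi^{k-1}),\,a,\,-(r/n_i)\mathbf e_1\big)$.
3. Choose $\xi_k\in\{-1,1\}$, as specified in Step 4.
4. Present flat rounds, as specified in Step 3.

Later digits have little effect on earlier rounds. If $\xi$ extends $\xi^k$, then within the first $k$ phases $Q^\xi$ and $Q^{\xi^k}$ differ only on probes of block $b$. By (5), their costs on any set of these rounds differ in $\ell_\infty$ by at most
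$$\frac12\Big(\sum_{i'\le i}n_{i'}\Big)\Big(\sum_{i'>i}\frac r{n_{i'}}\Big)\le\frac12\cdot\frac{100}{99}\cdot\frac r{99}<\frac r{100}.\tag{6}$$

**Step 3: keeping the drift bounded.** We maintain the invariant that, after phase $k$, the total cost of $Q^{\xi^k}$ is $x\mathbf e_1$ for some $x\in(-0.2,0]$. It holds for $k=0$.

During the probes of phase $k$, the running cost of $Q^{\xi^{k-1}}$ moves linearly from $x\mathbf e_1$ to $(x-r)\mathbf e_1$. By (5) and (6), the running cost of any extension of $\xi^{k-1}$ differs from it by at most
$$\frac r{100}+\frac12\cdot\frac{100}{99}\,r<0.52r .$$
After the probes, the total cost of $Q^{\xi^k}$ therefore has first coordinate in $[-1.72r,-0.48r]$. Its other coordinates lie in $[-0.52r,0.52r]$.

Append the largest number of flat rounds that leaves the first coordinate nonpositive. This number lies between $r$ and $9r$. Give these rounds identical costs, chosen to bring all other coordinates to zero. The required values have magnitude at most $0.52$. This restores the invariant.

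By (6), every extension of $\xi^k$ has running cost at most $2r$ in $\ell_\infty$ throughout the first $k$ phases. Since $n_i\ge200r$, phase $k$ has at most $n_i/20$ flat rounds. The total length of all phases is at most
$$B\cdot\frac{21}{20}\cdot\frac{100}{99}\cdot100^J\cdot\frac{3r}{2\alpha}\ \le\ 1.6\,rN\ <\ \frac n2 .$$

**Step 4: forcing the error to grow.** Let $E_k$ be the average, over all extensions $\xi\in\{-1,1\}^{K_0}$ of $\xi^k$, of
$$\sum_{t\text{ in phases }1,\dots,k}\big(c_t(q_t)-c_t(Q_t^\xi)\big).\tag{7}$$
Thus $E_0=0$, and flat rounds contribute nothing. Consider the $M=2g$ linear forms
$$\ell(x)=x_j\pm\tfrac12x_1,\qquad d'<j\le d'+g,$$
and put
$$z=4\sqrt{\frac{\log M}{K_0}}\le1,\qquad\eta=\frac{200z}r,\qquad D=\frac{\log M}{2\eta}=\frac{R\sqrt{K_0\log M}}{6400}.$$
The potential is $\Psi(x)=\sum_\ell e^{\eta\ell(x)}$. We stop after the first phase $k$ at which $\ell(E_k)\ge D$ for some $\ell$. We now show that this happens.

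Suppose we have not stopped before phase $k$, and assume inductively that $\Psi(E_{k-1})\ge M$. Every weight $\omega_\ell=e^{\eta\ell(E_{k-1})}$ is below $\sqrt M$.

*Choice of $a$.* Set $a_j=0$ for $j>d'+g$. If the $g$ free coordinates all equal $-1$, every $\ell(a)$ is negative. If they all equal $1$, every $\ell(a)$ is positive. Move them from $-1$ to $1$ one at a time, and stop when
$$\sum_\ell\omega_\ell\,\ell(a)=0.\tag{8}$$
At most one free coordinate is then strictly between $-1$ and $1$, and the values of its two forms differ by $1$. Hence $|\ell(a)|\ge\frac12$ for all forms but at most one.

*Choice of $\xi_k$.* Let $E^\pm$ be the values of $E_k$ for $\xi_k=\pm1$. We claim that
$$E^\pm=E_{k-1}+ya\pm(\Delta a+\zeta),\qquad y\in\mathbb R,\quad\Delta\ge\frac r{25},\quad\|\zeta\|_\infty\le\frac r{100}.\tag{9}$$
The contributions of the earlier phases to $E^+$ and $E^-$ have mean $E_{k-1}$. They can be written as $E_{k-1}\pm\zeta$, and (6) bounds $\zeta$. The current probes contribute
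$$\Big(s\sum_tq_t(1)-n_i\mu_s(\beta_b(\xi))\Big)a$$
to (7). The algorithm's outputs on these probes do not depend on $\xi_k$. Changing $\xi_k$ from $-1$ to $1$, with the other digits fixed, raises $\beta_b$ by $2r/n_i$. By (5), it raises the coefficient of $a$ by at least $2r/25$. Averaging over the later digits proves (9).

For each form with $|\ell(a)|\ge\frac12$,
$$|\ell(\Delta a+\zeta)|\ge\frac r{50}-\frac32\cdot\frac r{100}=\frac r{200}.$$
So at least one of the two numbers $\eta\ell(E^\pm-E_{k-1})$ has magnitude at least $z$, whatever the value of $y$.

The function $e^u-1-u$ is nonnegative, and it is at least $z^2/3$ when $|u|\ge z$. When we average $\Psi$ over the two signs, the linear terms vanish by (8) and (9). Therefore
$$\frac{\Psi(E^+)+\Psi(E^-)}2\ \ge\ \Psi(E_{k-1})+\frac{z^2}6\Big(\Psi(E_{k-1})-\sqrt M\Big)\ \ge\ \Big(1+\frac{z^2}{24}\Big)\Psi(E_{k-1}).$$
The last step uses $\Psi(E_{k-1})\ge M\ge2$. Choose the sign with the larger potential.

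If we never stopped, we would have
$$M^{3/2}>\Psi(E_{K_0})\ge Me^{K_0z^2/25}=M^{1.64},$$
a contradiction. So we stop with $\ell(E_k)\ge D$ for some form $\ell$. Fix an extension $\xi\in\{-1,1\}^{K_0}$ for which $\ell$ of the vector (7) is at least $D$.

**Step 5: completing the instance.** There remain $n'\ge n/2$ rounds. Let $A$ be the total cost of $Q^\xi$ so far. Choose a direction $a$ that begins with $h_1$ and has $\ell(a)=0$, by setting the relevant coordinate to $\mp\frac12$. Fill the horizon with probes of block $1$ with parameters $(\beta_1(\xi),a,-A/n')$. These are valid because $\|A/n'\|_\infty\le1/N\le1/200$.

The running cost of $Q^\xi$ returns linearly to zero. Thus $\lambda^*=\lambda(\xi)$ is a price vector, $Q^\xi$ is the offline optimum, and the drift is at most $4r=R$.

The final rounds cannot change $\ell$ of the cost difference, and $A_n=0$. Hence $\ell(Y_n)\ge D$.

Let $V=\mathrm{Err}$. We have $V\ge0$, since $Y_n<0$ would force $\mathrm{Loss}>0$ by (3). By (3) and (4),
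$$-\lambda_1^*Y_{n,1}\le\mathrm{Loss}+\sum_{j\ge2}\lambda_j^*Y_{n,j}\le2V .$$
So $|Y_{n,1}|\le2V$, and $D\le\ell(Y_n)\le2V$. This is the stated bound.

**Step 6: the EOS assumptions.** Every probability is at least $1/(1+e^2)>1/9$, which gives (S1). In every prefix, at least $20/21$ of the rounds are probes, so (5) gives (S3). The average of $\min_w\log(1/p_i(w))$ over a prefix is at most
$$\tfrac{20}{21}\log(1+e^{-1/2})+\tfrac1{21}\log2<0.49 .$$
The cross-entropy of uniform sampling is at least $\log2$ in every round. This gives (S2). ∎

It remains to construct frames. Part (c) below is a standard type of inclusion for random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak et al., 2005). We prove the form that we use.

**Lemma 1 (Frames).** The following frames exist.

- (a) A $(1,\frac12)$-frame of dimension $1$.
- (b) For $B$ a power of two, a $(B,\frac1{2\sqrt B})$-frame of dimension $2B+1$.
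- (c) For $B\ge1$ and $0<x\le\frac14$, a $(B,\frac x2)$-frame of dimension $1+\lceil144B\log(3/x)\,e^{4x^2B}\rceil$.

*Proof.* For (a), take $h_1=1$.

For the other parts, suppose the convex hull of $u_1,\dots,u_P\in\{-1,1\}^B$ contains $[-x,x]^B$. Put $h_b=(1,u_{1,b},\dots,u_{P,b})$. The vectors $\lambda=(\frac32,\frac12\pi)$, with $\pi$ a probability vector, show that this is a $(B,\frac x2)$-frame.

For (b), use the columns of a Hadamard matrix and their negatives. Their convex hull is a cross-polytope containing the Euclidean unit ball, and hence the cube with $x=B^{-1/2}$.

For (c), fix $y$ with $\|y\|_1=1$. First draw $u$ with independent signs of means $2x\operatorname{sign}(y_b)$. Each sign has kurtosis at most $3$, so the centered sum $X=\langle u,y\rangle-2x$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Cauchy–Schwarz and Hölder,
$$\Pr(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{12}.$$
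The density of this law with respect to the uniform law has second moment at most $(1+4x^2)^B$. By Cauchy–Schwarz again, a uniform $u$ satisfies $\langle u,y\rangle\ge2x$ with probability at least $e^{-4x^2B}/144$.

The $\ell_1$ unit sphere has an $x$-net in $\ell_1$ of size at most $(3/x)^B$. Take $P=\lceil144B\log(3/x)e^{4x^2B}\rceil$ independent uniform vectors. By a union bound, with positive probability $\max_i\langle u_i,y\rangle\ge2x$ at every net point. Then $\max_i\langle u_i,y\rangle\ge x\|y\|_1$ for all $y$, so the convex hull contains the cube. ∎

*Proof of Theorem 1.* Suppose first that $d\le N^{2/3-\delta}$. If $d<8$, use frame (a). Otherwise use (b), with $B$ the power of two in $(d/16,d/8]$. In both cases $d'\le\min\{d,m/2\}$, $B=\Theta(d)$ and $\alpha N/B\ge N^{3\delta/2}/2$. Taking $J=\lfloor\log_{100}(\alpha N/B)\rfloor$ gives $BJ=\Omega(K)$.

Suppose next that $N^{2/3+\delta}\le d\le e^N$. Use (c) with
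$$x=\kappa\Big(\frac{\log d}N\Big)^{1/3},\qquad B=\Big\lfloor\frac{xN}{200}\Big\rfloor,\qquad J=1,$$
where $\kappa\le1/4$ is a constant. Then $100B\le\alpha N$, $B=\Theta(K)$ and $4x^2B\le\kappa^3(\log d)/50$. Since $N^{2/3}\le d^{2/(2+3\delta)}$, the dimension is
$$d'=O\big(d^{\,2/(2+3\delta)+\kappa^3/50}\log^{4/3}d\big).$$
For $\kappa$ small in terms of $\delta$, and $N$ large, this is at most $d/2$.

In either range, put $g=\min\{\lceil m/2\rceil,\lfloor e^{BJ/16}/2\rfloor\}$. For large $N$ the hypotheses of Proposition 1 hold, and $\log(2g)=\Omega(\min\{K,\log m\})$. The theorem follows. ∎

## Appendix C: Proof of Theorem 2

### C.1 Few Priced Budgets

The next lemma is the version of the bound of Braverman et al. (2026) that we need. We prove it to make the dependence on the number of coordinates explicit.

**Lemma 2.** In each round, $F\ge2$ experts reveal vectors $z_t^f\in\mathbb R^M$, where $M\ge2$. Call an expert *alive* at time $t$ if each coordinate of its sum over each subinterval of $[1,t]$ is at most $\Gamma$. After seeing the current vectors, one can choose distributions $w_t$ on the experts so that, as long as some expert is alive,
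$$\max_j\sum_{i\le t}\sum_fw_i(f)z_{i,j}^f\le\Gamma\Big(1+\min\big\{\log F,\ 2\sqrt{\log F\log M}\big\}\Big).$$

*Proof.* Scale so that $\Gamma=1$. Let $\mathcal S_t$ be the set of experts alive at time $t$, and let $Z_t^f$ be the queue of expert $f$. Then $Z_t^f\in[0,1]^M$ for $f\in\mathcal S_t$. Write $Z_t(w)=\sum_fw(f)Z_t^f$. By Fact 4 it suffices to bound
$$X_t=\sum_{i\le t}\big(Z_i(w_i)-Z_{i-1}(w_i)\big).$$
We give one rule for each term of the minimum.

First let $w_t$ be uniform on $\mathcal S_t$. Summation by parts gives
$$X_t=Z_t(w_t)+\sum_{i<t}\big(Z_i(w_i)-Z_i(w_{i+1})\big).$$
Each coordinate is at most $1+\sum_{i<t}(1-|\mathcal S_{i+1}|/|\mathcal S_i|)\le1+\log F$.

For the second rule, put $\eta=\sqrt{\log M/\log F}$. Let $w_t$ be the fixed point of the map $w\mapsto w'$ on distributions over $\mathcal S_t$ given by
$$u=\nabla S_\eta\big(X_{t-1}-Z_{t-1}(w)\big),\qquad w'(f)\propto e^{-\langle u,Z_t^f\rangle/\eta}.$$
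By Fact 3, this map is a $\frac14$-contraction in $\ell_1$. Define
$$\Phi_t=\max_{\pi\in\Delta(\mathcal S_t)}\big\{S_\eta(X_t-Z_t(\pi))+\eta H(\pi)\big\}.$$
Let $y=X_t-Z_t(w_t)=X_{t-1}-Z_{t-1}(w_t)$, so that $u=\nabla S_\eta(y)$ at the fixed point. For $\pi\in\Delta(\mathcal S_t)$, the Gibbs identity gives
$$\langle u,Z_t(w_t)-Z_t(\pi)\rangle+\eta H(\pi)=\eta H(w_t)-\eta\,\mathrm{KL}(\pi\|w_t).$$
Fact 3 and Pinsker's inequality now give
$$
\begin{aligned}
S_\eta(X_t-Z_t(\pi))+\eta H(\pi)&\le S_\eta(y)+\eta H(w_t)+\tfrac\eta8\|\pi-w_t\|_1^2-\eta\,\mathrm{KL}(\pi\|w_t)\\
&\le S_\eta(y)+\eta H(w_t)\ \le\ \Phi_{t-1}.
\end{aligned}
$$
Thus $\max_jX_{t,j}\le1+\Phi_t\le1+\Phi_0=1+2\sqrt{\log F\log M}$. ∎

**Entropy as one more budget.** The quantity $G_t=\min_{\lambda\in\Theta_d}\sum_{i\le t}\phi_i(\lambda)$ is known at time $t$. By (2),
$$\sum_{i\le t}\phi_i(\lambda)\ge\sum_{i\le t}H(Q_i)-\langle\lambda,A_t\rangle,$$
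with equality at $\lambda^*$. Every coordinate of $A_t$ is at most $R$, and each coordinate with $\lambda_j^*>0$ is at least $-R$. Hence
$$\Big|G_t-\sum_{i\le t}H(Q_i)\Big|\le\Lambda R .$$
At $t=n$ the difference is zero, because $A_n\le0$ and $\langle\lambda^*,A_n\rangle=0$.

Define the convex function $c_{t,0}(q)=G_t-G_{t-1}-H(q)$. Then
$$\mathrm{Err}=\max_{0\le j\le m}\sum_tc_{t,j}(q_t).$$
In each of these $m+1$ coordinates, all interval sums of the offline optimum are at most $2\Lambda R$.

**The grid.** Use as experts the points of $\Theta_d$ whose coordinates are multiples of $1/(L^2dN)$. Their number is $F=\binom{d+\lfloor\Lambda L^2dN\rfloor}{d}$, so
$$\log F\le d\log\big(e(1+\Lambda L^2N)\big)=O(K).$$
Expert $\lambda$ reports $(c_{t,j}(q_t^\lambda))_{j=0}^m$. Rounding $\lambda^*$ down to the grid changes every interval sum by at most $\Lambda R$, by Fact 2. So some expert stays alive for $\Gamma=3\Lambda R$.

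Play $q_t=\sum_\lambda w_t(\lambda)q_t^\lambda$. By convexity and Lemma 2 with $M=m+1$, the error is $O(R\sqrt{K\min\{K,\log m\}})$.

**Unknown drift.** Run this procedure with guesses $R'=1,2,4,\dots$. When the current round would leave no expert alive, double the guess and restart Lemma 2 from that round, keeping $G_t$ unchanged. The interval bounds above hold after any restart, so no guess exceeds $2R$. A guess of order $2^{-i}R$ has $\log F=O(d(\log N+i))$. It contributes $O(2^{-i}(1+i))$ times the claimed bound, and these factors have a bounded sum.

### C.2 Many Priced Budgets

Set
$$\eta=\Big(\frac{\log(d+1)}{nR^2}\Big)^{1/3},\qquad\varepsilon=\sqrt{\frac{\log(d+1)}{\log(m+1)}}\le1,$$
$$\psi(y)=(\Lambda+1)\,S_\eta(0,y_1,\dots,y_d)+\varepsilon\,S_{\eta/\varepsilon}(0,y_1,\dots,y_m).$$
The algorithm plays $q_t=q_t^{\lambda_t}$ with $\lambda_t=\nabla\psi(Y_{t-1})$. By Fact 3, $\psi$ is convex and nondecreasing, and its gradient is $(\Lambda+2)\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$.

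Let $Z_t\in[0,R]^m$ be the queue of $(c_t(Q_t))$. Put
$$x_t=Y_t-Z_t,\qquad z_t=c_t(q_t)-c_t(Q_t),\qquad\tau_t=\|q_t-Q_t\|_1 .$$
Then $x_t\le x_{t-1}+z_t$, $\|z_t\|_\infty\le L\tau_t$, and $\|x_{t-1}+z_t-Y_{t-1}\|_\infty\le R+2L$. With $\sigma=(\Lambda+2)\eta L(R+2L)$, monotonicity and convexity give
$$\psi(x_t)-\psi(x_{t-1})\le\langle\nabla\psi(x_{t-1}+z_t),z_t\rangle\le\langle\lambda_t,z_t\rangle+\sigma\tau_t .$$
By (2) at $\lambda_t$ and Pinsker's inequality,
$$H(Q_t)-H(q_t)+\langle\lambda_t,z_t\rangle=-\mathrm{KL}(Q_t\|q_t)\le-\tfrac12\tau_t^2 .$$
Add these two bounds, use $\sigma\tau_t\le\sigma^2+\tau_t^2/4$, and sum over $t$:
$$\mathrm{Loss}+\psi(x_n)+\tfrac14\sum_t\tau_t^2\le\psi(0)+n\sigma^2 .$$

Write $V_k=\max\{0,Y_{n,1},\dots,Y_{n,k}\}$. Since $\psi(x_n)\ge(\Lambda+1)(V_d-R)+\varepsilon(V_m-R)$,
$$(\mathrm{Loss}+\Lambda V_d)+\varepsilon V_m+\tfrac14\sum_t\tau_t^2\ \le\ U:=\psi(0)+n\sigma^2+(\Lambda+2)R.\tag{10}$$
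The first term is nonnegative by (3), so each of the three terms is at most $U$. We have $\psi(0)=(\Lambda+2)\log(d+1)/\eta$. The choice of $\eta$ therefore gives
$$U=O\big(RN^{1/3}(\log d)^{2/3}\big)=O\big(R\sqrt{K\log d}\big).$$

The first two terms of (10) give $\mathrm{Err}\le U/\varepsilon=O(R\sqrt{K\log m})$. Since $A_n\le0$, the third gives
$$V_m\le L\sum_t\tau_t\le2L\sqrt{nU}=O(RK).$$
Finally, $d\le e^N$ implies $\log d\le K$, so $\mathrm{Loss}\le U=O(RK)$. The error is thus both $O(R\sqrt{K\log m})$ and $O(RK)$, which completes the proof. ∎
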